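\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\normone}[1]{\lVert #1\rVert_1}
\newcommand{\norminf}[1]{\lVert #1\rVert_\infty}
\newcommand{\del}{\Delta_f}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Simplifying the Analysis of\\ Distributed Sign-Based Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Li and Zhang recently proved stationarity guarantees for four
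distributed methods in which a server tracks the gradient from compressed
increments. Their analysis develops one error recursion for stochastic
problems and another for finite sums, and it runs a descent argument for
each method. We prove all four guarantees by a single argument of about one
page. The main step is to subtract from the tracking error a multiple of the
oracle's second moment at the current iterate. By an elementary identity, the
difference obeys a recursion with no noise term, whose undamped case is
exactly the finite-sum recursion. For $K$ iterations, $n$ workers, dimension
$d$ and a compressor of relative variance $a-1$, we recover the $\ell_1$ rate
$O(\sqrt{d/K}+\sqrt d\,(a/(nK))^{1/3})$, the $\ell_2$ rate
$O(\sqrt{a/K}+\sqrt a/(nK)^{1/3})$, and both finite-sum complexities. The
algorithms, assumptions and parameters are unchanged, and every constant is
at least as good as before.
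\end{abstract}

\section{Introduction}
Suppose that $n$ workers and a server seek a stationary point of the smooth,
possibly nonconvex problem
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),
\qquad f_j(x)=\E_{\xi\sim\mathcal D_j}F_j(x;\xi).
\label{eq:problem}
\end{equation}
Only worker $j$ can sample from $\mathcal D_j$, and the distributions need not
resemble one another. When each worker instead stores $m$ functions, so that
there are $M=nm$ in all, we have the finite-sum problem
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x),
\qquad f_j(x)=\frac1m\sum_{i=1}^m f_{j,i}(x).
\label{eq:fs-problem}
\end{equation}

Exchanging signs keeps communication cheap \citep{bernstein2018}, and sign
steps can be accelerated by variance reduction \citep{jiang2024}. On
heterogeneous data, however, a majority vote of local signs need not follow
the average gradient \citep{chen2020}. \citet{jiang2026dvr} avoid the vote.
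Their server accumulates compressed gradient increments, as in MARINA and
DASHA \citep{gorbunov2021,tyurin2022}. The increments are those of STORM
\citep{cutkosky2019} for \eqref{eq:problem} and those of SARAH and SPIDER
\citep{nguyen2017,fang2018} for \eqref{eq:fs-problem}. The server broadcasts
either the sign of its estimate or an unbiased compression of it. Their main
result consists of four guarantees, one for each pairing of problem and
broadcast.

We know of no other proof of these guarantees. The shortest related arguments
that we know omit compression and cover one estimator with one kind of step.
\citet{liu2020} and \citet{jiang2026storm} treat STORM,
\citet{li2021note} treats the PAGE estimator of \citet{li2021page}, and
\citet{lodhi2026} treats SPIDER. The closest is Theorem~2.1 of
\citet{liu2020}, which has the same form as the stochastic $\ell_2$ guarantee.
Both STORM proofs, like that of \citet{jiang2026dvr}, use Young's inequality to
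split each increment into a noise part and a movement part, and then carry
both through the recursion.

We do not split the increment. An exact identity shows that its noise part
telescopes, so it can be removed by a change of variable. What remains is the
recursion that one needs for finite sums in any case.

\paragraph{Our contributions.}
\begin{itemize}
\item We show that the tracking error, less a multiple of the oracle's second
moment, obeys the noise-free recursion \eqref{eq:excess}. We have not found
this step in earlier work.
\item We deduce one bound, Theorem~\ref{thm:main}, for all four methods. Its
proof uses one variance computation, one recursion and one descent inequality,
where the original analysis uses three, two and four.
\item We recover statements 2--9 of \citet{jiang2026dvr} in full, under the same
numbers. As a side effect, the stochastic constants improve. The descent
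inequality also gives a short proof of their counterexample to majority voting
(Appendix~\ref{app:vote}).
\end{itemize}
The outline, which is to bound the tracking error and then descend, is the
standard one. For any one of the four guarantees in isolation the saving is
therefore modest. Most of the gain comes from proving all four in the space of
one.

\section{Assumptions}
The hypotheses are those of \citet{jiang2026dvr}. Throughout, $f$ is bounded
below by $f_*$, and $\del=f(x_1)-f_*$. The constants $L$ and $H$ are positive.
Every sample and every compressor call uses fresh, independent randomness.
For problem~\eqref{eq:problem}, let $g_j(x;\xi)=\nabla F_j(x;\xi)$.

\begin{assumption}\label{ass:oracle}
For all $j,x,y$,
\begin{align}
\E_\xi g_j(x;\xi)&=\nabla f_j(x),\label{eq:unbiased}\\
\E_\xi\norm{g_j(x;\xi)}^2&\le H^2,\label{eq:moment}\\
\E_\xi\norm{g_j(x;\xi)-g_j(y;\xi)}^2&\le L^2\norm{x-y}^2.\label{eq:ms}
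\end{align}
\end{assumption}

\begin{assumption}\label{ass:compressor}
The compressor obeys $\E Q(v)=v$ and $\E\norm{Q(v)-v}^2\le\omega\norm v^2$ for
each fixed $v\in\R^d$.
\end{assumption}
\noindent We put $a=1+\omega$ and $c=a/n$, so that
$\E\norm{Q(v)}^2\le a\norm v^2$. For problem~\eqref{eq:fs-problem}, the next
condition takes the place of Assumption~\ref{ass:oracle}.

\begin{assumption}\label{ass:fs}
Each $\nabla f_{j,i}$ is $L$-Lipschitz in the Euclidean norm.
\end{assumption}
\noindent\textbf{Remark:} For finite sums, let $\xi$ be uniform on
$\{1,\ldots,m\}$ and set $g_j(x;\xi)=\nabla f_{j,\xi}(x)$. Then
\eqref{eq:unbiased} and \eqref{eq:ms} hold, although \eqref{eq:moment} may
fail. In both problems, \eqref{eq:unbiased}, \eqref{eq:ms} and Jensen's
inequality make $\nabla f$ an $L$-Lipschitz map.

\section{The proposed analysis}
We first write the four methods as one algorithm and locate the step at which
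their earlier proofs part ways. We then replace that step and state the common
guarantee.

\subsection{The DVR methods and their earlier analysis}
\paragraph{The methods.}
Let $\rho=1-\beta$. Each round is either a \emph{restart} or an \emph{ordinary}
round. In an ordinary round, worker $j$ draws a sample $\xi_t^j$ and the
server's estimate becomes
\begin{equation}
z_t=\rho z_{t-1}+\frac1n\sum_{j=1}^nQ(h_t^j),\qquad
h_t^j=g_j(x_t;\xi_t^j)-\rho\,g_j(x_{t-1};\xi_t^j).
\label{eq:update}
\end{equation}
The two problems differ only in $\beta$ and in the restarts.
\begin{itemize}
\item \emph{Stochastic case.} Here $\beta\in(0,1]$, and we define $q=1/\beta$.
The only restart is at $t=1$. It uses $B_0\ge1$ samples per worker to form
$z_1=(nB_0)^{-1}\sum_{j,b}Q(g_j(x_1;\xi_{1,b}^j))$.
\item \emph{Finite-sum case.} Here $\beta=0$, and $q\ge1$ is an integer. The
restarts are at $t=1,1+q,1+2q,\ldots$, and each sets $z_t=\nabla f(x_t)$.
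\end{itemize}
With sign broadcasts, Algorithm~\ref{alg:dvr} is DVR-Sign in the first case and
DVR-Sign-FS in the second. With compressed broadcasts, it is DVR-Q or DVR-Q-FS.
Any convention for $\Sign(0)$ in $[-1,1]$ is allowed. Common templates for
recursive estimators are not new; see \citet{luo2026} for one designed for
high-probability bounds.

\begin{algorithm}[ht]
\caption{The four DVR methods of \citet{jiang2026dvr}}
\label{alg:dvr}
\begin{algorithmic}[1]
\For{$t=1,\ldots,K$}
  \State Form $z_t$ by the restart rule if $t$ is a restart, and by
  \eqref{eq:update} otherwise.
  \State Broadcast $s_t=\Sign(z_t)$ or $s_t=Q(z_t)$, according to the method.
  \State Move to $x_{t+1}=x_t-\eta s_t$.
\EndFor
\State \Return $x_\tau$, with $\tau$ uniform on $\{1,\ldots,K\}$ and
independent of the run.
\end{algorithmic}
\end{algorithm}

\paragraph{Where the proofs separate.}
Let $e_t=z_t-\nabla f(x_t)$, $E_t=\E\norm{e_t}^2$ and
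$\overline E_K=K^{-1}\sum_{t=1}^KE_t=\E\norm{e_\tau}^2$. The growth of $E_t$ is
controlled by the size of the increment $h_t^j=v-\rho w$, where
$v=g_j(x_t;\xi_t^j)$ and $w=g_j(x_{t-1};\xi_t^j)$. The usual estimate is
\begin{equation}
\norm{v-\rho w}^2=\norm{\beta v+\rho(v-w)}^2
\le2\beta^2\norm v^2+2\norm{v-w}^2.
\label{eq:young}
\end{equation}
It adds a noise term in every round. At $\beta=0$ it also loses a factor of
two, so it does not return the finite-sum recursion, which
\citet{jiang2026dvr} derive and sum separately.

\subsection{Tracking the excess error through a noise-free recursion}
We replace \eqref{eq:young} by
\begin{equation}
\norm{v-\rho w}^2=\rho\norm{v-w}^2+\beta\norm v^2-\rho\beta\norm w^2.
\label{eq:identity}
\end{equation}
Both sides expand to $\norm v^2-2\rho\langle v,w\rangle+\rho^2\norm w^2$. This
is the classical formula for the norm of a convex combination, known in
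geometry as Stewart's theorem \citep[see][Chapter~2]{bauschke2017}.

The point is to keep the negative term. In expectation, the last two terms of
\eqref{eq:identity} are the same quantity at times $t$ and $t-1$, and the
earlier one is damped by the same factor $\rho$ as the tracker. Accordingly,
define
\begin{equation}
\Gamma_t=\frac{c\beta}{n}\sum_{j=1}^n\E\norm{g_j(x_t;\xi^j)}^2,\qquad
D_t=cL^2\,\E\norm{x_{t+1}-x_t}^2,
\label{eq:defs}
\end{equation}
where $\xi^j$ is a sample for worker $j$ that is independent of $x_t$. We have
$0\le\Gamma_t\le c\beta H^2$ in the stochastic case and $\Gamma_t=0$ for finite
sums. We will show that in every ordinary round the \emph{excess error}
$E_t-\Gamma_t$ satisfies
\begin{equation}
E_t-\Gamma_t\le\rho\,\bigl(E_{t-1}-\Gamma_{t-1}+D_{t-1}\bigr).
\label{eq:excess}
\end{equation}
Only the movement of the iterate drives this recursion. For $\rho=1$ it is the
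SPIDER recursion \citep{fang2018}. For $\rho<1$ it has the form of the PAGE
recursion with exact refreshes \citep[Lemma~2]{li2021note}, although the
stochastic methods never compute an exact gradient.

\subsection{The two server updates}
Descent bounds the inner product of the gradient $g$ with the broadcast. One
standard relation for each broadcast turns this into a bound on a norm of $g$.

\paragraph{For the $\ell_1$ measure.}
If $s=\Sign(z)$, then $\langle z,s\rangle=\normone z$ and $\norminf s\le1$.
Hence
\begin{equation}
\normone g\le\langle z,s\rangle+\normone{z-g}
\le\langle g,s\rangle+2\normone{z-g}
\le\langle g,s\rangle+2\sqrt d\,\norm{z-g}.
\label{eq:l1}
\end{equation}
Inequalities of this kind underlie the analysis of sign and normalized steps
\citep{bernstein2018,cutkosky2020}.

\paragraph{For the $\ell_2$ measure.}
If $s=Q(z)$, then $s$ has mean $z$. As in \citet{li2021page} and
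\citet{jiang2026dvr}, we use polarization:
\begin{equation}
\norm g^2+\norm z^2=2\langle g,z\rangle+\norm{z-g}^2.
\label{eq:l2}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:compressor} hold, together with
Assumption~\ref{ass:oracle} in the stochastic case or Assumption~\ref{ass:fs}
in the finite-sum case. For any $\eta>0$ and $K\ge1$, put
\[
\kappa=c(q-1)L^2\eta^2,\qquad
\nu=\begin{cases}
\dfrac{cH^2}{B_0\beta K}+c\beta H^2&\text{in the stochastic case},\\[2mm]
0&\text{in the finite-sum case}.
\end{cases}
\]
With $s_t=\Sign(z_t)$, Algorithm~\ref{alg:dvr} satisfies
\begin{equation}
\overline E_K\le\nu+\kappa d,\qquad
\E\normone{\nabla f(x_\tau)}
\le\frac{\del}{\eta K}+\frac{L\eta d}2+2\sqrt{d\,\overline E_K}.
\label{eq:main-sign}
\end{equation}
With $s_t=Q(z_t)$, it satisfies
\begin{equation}
\E\norm{\nabla f(x_\tau)}^2+(1-La\eta-a\kappa)\,\E\norm{z_\tau}^2
\le\frac{2\del}{\eta K}+\nu.
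\label{eq:main-q}
\end{equation}
\end{theorem}
\noindent Appendix~\ref{app:main} contains the whole proof. The next two
sections specialize the result.

\section{Stochastic guarantees}
In this section Assumptions~\ref{ass:oracle} and~\ref{ass:compressor} are in
force and $q=1/\beta$. In $O(\cdot)$ bounds, $L$, $H$ and $\del$ are fixed.

\subsection{The \texorpdfstring{$\ell_1$}{l1} bound for DVR-Sign}
\begin{theorem}\label{thm:sign}
For all $\eta>0$, $\beta\in(0,1]$ and $K,B_0\ge1$, DVR-Sign satisfies
\begin{align}
E_1&\le cH^2/B_0,\qquad
E_t\le(1-\beta)E_{t-1}+2c(\beta^2H^2+L^2\eta^2d)\quad(t\ge2),
\label{eq:old-step}\\
\overline E_K&\le\frac{cH^2}{B_0\beta K}
+c\left(H^2\beta+\frac{(1-\beta)L^2\eta^2d}{\beta}\right),
\label{eq:sign-error}\\
\E\normone{\nabla f(x_\tau)}
&\le\frac{\del}{\eta K}+\frac{L\eta d}2+2\sqrt{d\,\overline E_K}.
\label{eq:sign-bound}
\end{align}
\end{theorem}

\begin{corollary}\label{cor:sign}
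Take $\beta=(\sqrt K+c^{1/3}K^{2/3})^{-1}$, $\eta=H\beta/(L\sqrt d)$ and
$B_0=\lceil1/(\beta^2K)\rceil$. Then
\[
\E\normone{\nabla f(x_\tau)}\le\sqrt d\left[
\left(\frac{L\del}H+\frac H2\right)K^{-1/2}
+\left(\frac{L\del}H+2\sqrt3H\right)\left(\frac cK\right)^{1/3}\right].
\]
\end{corollary}
\noindent\textbf{Remark:} Thus
$K=O(1+d\epsilon^{-2}+ad^{3/2}n^{-1}\epsilon^{-3})$ rounds give $\ell_1$
accuracy $\epsilon$. The original version of \eqref{eq:sign-error} has the
larger second term $2c(H^2\beta+L^2\eta^2d/\beta)$, and the original corollary
has $2\sqrt5$ in place of $2\sqrt3$. We list the recursion in
\eqref{eq:old-step} because it is part of the original statement. No other
result here depends on it.

\subsection{The \texorpdfstring{$\ell_2$}{l2} bound for DVR-Q}
\begin{theorem}\label{thm:q}
For all $\eta>0$, $\beta\in(0,1]$ and $K,B_0\ge1$, DVR-Q satisfies
\begin{equation}
\begin{split}
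\E\norm{\nabla f(x_\tau)}^2
&+\left(1-La\eta-\frac{(1-\beta)caL^2\eta^2}{\beta}\right)\E\norm{z_\tau}^2\\
&\le\frac{2\del}{\eta K}+\frac{cH^2}{B_0\beta K}+c\beta H^2.
\end{split}
\label{eq:q-bound}
\end{equation}
The bracket is nonnegative whenever $La\eta\le1/2$ and
$\beta\ge2caL^2\eta^2$.
\end{theorem}

\begin{corollary}\label{cor:q}
With $r=(K/n^2)^{1/3}$, take $\eta=1/(2La(1+r))$, $\beta=1/(n(1+r)^2)$ and
$B_0=\lceil1+r\rceil$. Then
\[
\E\norm{\nabla f(x_\tau)}\le\sqrt{4L\del+H^2}\sqrt{\frac aK}
+\sqrt{4L\del+2H^2}\,\frac{\sqrt a}{(nK)^{1/3}}.
\]
\end{corollary}
\noindent\textbf{Remark:} Thus
$K=O(1+a\epsilon^{-2}+a^{3/2}n^{-1}\epsilon^{-3})$ rounds give $\ell_2$
accuracy $\epsilon$. The original version of \eqref{eq:q-bound} is weaker on
both sides, with $2$ in place of $1-\beta$ and $2c\beta H^2$ in place of
$c\beta H^2$. The original corollary has $3H^2$ in place of $2H^2$.

\section{Finite-sum guarantees}
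Now Assumptions~\ref{ass:compressor} and~\ref{ass:fs} are in force and $q$ is
the restart period. We write $N_{\rm grad}$ for the number of component
gradients evaluated by all workers together.

\subsection{The \texorpdfstring{$\ell_1$}{l1} bound for DVR-Sign-FS}
\begin{theorem}\label{thm:fs-sign}
Let $J_1=d/2+2d\sqrt{a(q-1)/n}$. For all $\eta>0$ and $1\le t\le K$,
DVR-Sign-FS satisfies
\[
E_t\le\frac{aL^2\eta^2d(q-1)}n,\qquad
\E\normone{\nabla f(x_\tau)}\le\frac{\del}{\eta K}+L\eta J_1.
\]
\end{theorem}

\begin{corollary}\label{cor:fs-sign}
Take $q=m$, $\eta=\epsilon/(2LJ_1)$ and
$K=1+\lfloor4L\del J_1/\epsilon^2\rfloor$. Then
$\E\normone{\nabla f(x_\tau)}\le\epsilon$ and
\[
N_{\rm grad}\le4M+\frac{12L\del d}{\epsilon^2}
\left(\frac n2+2\sqrt{aM}\right).
\]
\end{corollary}
\noindent\textbf{Remark:} For fixed $L,\del$ and $n=O(am)$, this is
$O(M+d\sqrt{aM}\,\epsilon^{-2})$.

\subsection{The \texorpdfstring{$\ell_2$}{l2} bound for DVR-Q-FS}
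\begin{theorem}\label{thm:fs-q}
Let $J_Q=a(1+\sqrt{(q-1)/n})$. If $0<\eta\le1/(LJ_Q)$, then DVR-Q-FS satisfies
$\E\norm{\nabla f(x_\tau)}^2\le2\del/(\eta K)$. In particular, the step size
$\eta=1/(2LJ_Q)$ gives
\[
\E\norm{\nabla f(x_\tau)}^2\le\frac{4L\del J_Q}K,\qquad
\E\norm{\nabla f(x_\tau)}\le2\sqrt{\frac{L\del J_Q}K}.
\]
\end{theorem}

\begin{corollary}\label{cor:fs-q}
Take $q=m$, $\eta=1/(2LJ_Q)$ and $K=1+\lfloor4L\del J_Q/\epsilon^2\rfloor$.
Then $\E\norm{\nabla f(x_\tau)}\le\epsilon$ and
\[
N_{\rm grad}\le4M+\frac{12aL\del}{\epsilon^2}\bigl(n+\sqrt M\bigr).
\]
\end{corollary}
\noindent\textbf{Remark:} For fixed $L,\del$ and $n=O(m)$, this is
$O(M+a\sqrt M\,\epsilon^{-2})$.

\clearpage
\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
By induction on $t$, the vectors $x_t,z_t,s_t$ have finite second moments. Let
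$S=\E\norm{s_\tau}^2$.

\paragraph{Tracking.}
Let $u$ be a fixed vector and let $Y_1,\ldots,Y_p$ be independent and square
integrable. The vectors $Q(Y_i)-\E Y_i$ are independent and centered, with
second moments at most $\E\norm{Q(Y_i)}^2\le a\E\norm{Y_i}^2$. Therefore
\begin{equation}
\E\Bigl\|u+\frac1p\sum_{i=1}^p\bigl(Q(Y_i)-\E Y_i\bigr)\Bigr\|_2^2
\le\norm u^2+\frac a{p^2}\sum_{i=1}^p\E\norm{Y_i}^2.
\label{eq:variance}
\end{equation}
In the stochastic case, taking $u=0$ and the $nB_0$ initial gradients gives
$E_1\le cH^2/B_0$.

In an ordinary round, condition on the earlier rounds. The mean of
$n^{-1}\sum_jh_t^j$ is then $\nabla f(x_t)-\rho\nabla f(x_{t-1})$. So $e_t$ is
the vector on the left of \eqref{eq:variance}, with $u=\rho e_{t-1}$ and
$Y_j=h_t^j$. Taking full expectations and using $\rho^2\le\rho$,
\begin{equation}
E_t\le\rho E_{t-1}+\frac cn\sum_{j=1}^n\E\norm{h_t^j}^2
\le\rho E_{t-1}+\rho D_{t-1}+\Gamma_t-\rho\Gamma_{t-1}.
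\label{eq:step}
\end{equation}
The second inequality follows from \eqref{eq:identity} and \eqref{eq:ms},
because $\xi_t^j$ is independent of $(x_{t-1},x_t)$. This is
\eqref{eq:excess}. Iterating it back to the latest restart $t_0\le t$ and using
$\Gamma_{t_0}\ge0$,
\begin{equation}
E_t\le\Gamma_t+\rho^{t-t_0}E_{t_0}+\sum_{k=1}^{t-t_0}\rho^kD_{t-k}.
\label{eq:unrolled}
\end{equation}
Sum over $t\le K$. Each $D_i$ appears at most once with each lag $k$, so its
total weight is at most $q-1$: for finite sums $\rho=1$ and $k\le q-1$, and in
the stochastic case $\sum_{k\ge1}\rho^k=q-1$. The first two terms vanish for
finite sums, and otherwise they sum to at most
$Kc\beta H^2+E_1/\beta\le K\nu$. Since the $D_i$ have average $cL^2\eta^2S$,
\begin{equation}
\overline E_K\le\nu+\kappa S.
\label{eq:tracking}
\end{equation}

\paragraph{Descent.}
As $\nabla f$ is $L$-Lipschitz,
$\eta\langle\nabla f(x_t),s_t\rangle
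\le f(x_t)-f(x_{t+1})+\frac12L\eta^2\norm{s_t}^2$.
Averaging over $t$ and taking expectations gives
\begin{equation}
\E\langle\nabla f(x_\tau),s_\tau\rangle\le\frac{\del}{\eta K}+\frac{L\eta}2S.
\label{eq:descent}
\end{equation}
Neither \eqref{eq:tracking} nor \eqref{eq:descent} depends on the choice of
broadcast.

If $s_t=\Sign(z_t)$, then $S\le d$, so \eqref{eq:tracking} gives the first half
of \eqref{eq:main-sign}. For the second half, take the expectation of
\eqref{eq:l1} at time $\tau$, and use \eqref{eq:descent} and
$\E\norm{e_\tau}\le(\overline E_K)^{1/2}$.

If $s_t=Q(z_t)$, then $S\le a\E\norm{z_\tau}^2$, and the left side of
\eqref{eq:descent} equals $\E\langle\nabla f(x_\tau),z_\tau\rangle$. By
\eqref{eq:l2}, \eqref{eq:descent} and \eqref{eq:tracking},
\[
\E\norm{\nabla f(x_\tau)}^2+\E\norm{z_\tau}^2
\le\frac{2\del}{\eta K}+\nu+(L\eta+\kappa)\,a\,\E\norm{z_\tau}^2,
\]
which is \eqref{eq:main-q}.\qed

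\section{Proofs for the stochastic results}
\begin{proof}[Proof of Theorems~\ref{thm:sign} and~\ref{thm:q}]
Putting $q-1=(1-\beta)/\beta$ in Theorem~\ref{thm:main} gives
\eqref{eq:sign-error}, \eqref{eq:sign-bound} and \eqref{eq:q-bound}. Under the
two conditions in Theorem~\ref{thm:q}, each term subtracted in the bracket is at
most $1/2$. The bound on $E_1$ was shown after \eqref{eq:variance}. The
recursion in \eqref{eq:old-step} results from inserting \eqref{eq:young},
\eqref{eq:moment} and \eqref{eq:ms} in the first inequality of \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
Each of the three summands in \eqref{eq:sign-error} is at most $c\beta H^2$.
Hence \eqref{eq:sign-bound} yields
\[
\E\normone{\nabla f(x_\tau)}\le\sqrt d\left[\frac{L\del}{H\beta K}
+\frac{H\beta}2+2\sqrt3H\sqrt{c\beta}\right].
\]
Now use $1/(\beta K)=K^{-1/2}+(c/K)^{1/3}$, $\beta\le K^{-1/2}$ and
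$c\beta\le(c/K)^{2/3}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Here $La\eta\le1/2$ and $\beta=4caL^2\eta^2$, so the bracket in
\eqref{eq:q-bound} is nonnegative. Also $c/(B_0\beta)\le a(1+r)$ and
$c\beta\le a/(nr)^2=ar/K$. Therefore
\[
\E\norm{\nabla f(x_\tau)}^2\le\frac aK\Bigl[(4L\del+H^2)(1+r)+H^2r\Bigr].
\]
Substitute $r/K=(nK)^{-2/3}$. Jensen's inequality and subadditivity of the
square root finish the proof.
\end{proof}

\section{Proofs for finite sums}
\begin{proof}[Proof of Theorems~\ref{thm:fs-sign} and~\ref{thm:fs-q}]
For sign broadcasts, $D_t\le cL^2\eta^2d$, so \eqref{eq:unrolled} gives
$E_t\le\kappa d$. The $\ell_1$ bound follows from \eqref{eq:main-sign}, since
$\nu=0$ and $L\eta d/2+2d\sqrt\kappa=L\eta J_1$.

For compressed broadcasts, $La\eta+\sqrt{a\kappa}=L\eta J_Q\le1$. Thus
$a\kappa\le\sqrt{a\kappa}\le1-La\eta$, and \eqref{eq:main-q} gives the bound on
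the squared norm. Jensen's inequality gives the bound on the norm.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:fs-sign} and~\ref{cor:fs-q}]
Let $J$ be $J_1$ or $J_Q$, respectively. Since $K\ge4L\del J/\epsilon^2$, the
corresponding theorem gives accuracy $\epsilon$. There are $\lceil K/m\rceil$
restarts with $M$ evaluations each, and every other round uses $2n$. As
$n\le M$,
\[
N_{\rm grad}\le M+3nK\le4M+\frac{12L\del\,nJ}{\epsilon^2}.
\]
Finally, $nJ_1\le d(n/2+2\sqrt{aM})$ and $nJ_Q\le a(n+\sqrt M)$.
\end{proof}

\section{The gradient floor of majority voting}
\label{app:vote}
\citet[Proposition~1]{jiang2026dvr} motivate their methods with the example
\[
f_1(x)=f_2(x)=\tfrac12\log\cosh x+\tfrac14x,\qquad
f_3(x)=\tfrac12\log\cosh x-\tfrac12x.
\]
These functions satisfy $|f_j'|\le1$ and $0<f_j''\le1/2$, and they are bounded
below because $\log\cosh x\ge|x|-\log2$. Start at $x_1=0$, which minimizes
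their average $f$. In each round the three workers send independent signs with
means $f_j'(x_t)/4$, and $x_{t+1}=x_t-\eta s_t$, where $s_t$ is the majority
sign. This is Option~1 of SSVR-MV \citep{jiang2024} with radius $4$ and an
exact oracle, under which its local estimators remain exact.

\begin{proposition}
If $\eta\to0$ and $\eta K\to\infty$, and in particular if
$\eta=\Theta(K^{-1/2})$, then
$\liminf_{K\to\infty}\E|f'(x_\tau)|\ge1/1542$.
\end{proposition}
The original proof bounds the growth of the iterates and then the time average
of the vote. We keep its formula for the expected vote, and observe that the
method is stochastic gradient descent on a different function. The usual
descent argument \citep{ghadimi2013} then applies.

\begin{proof}
Let $u=1/16$ and $y=f'(x)/4=\tanh(x)/8$. At the point $x$, the signs
$\sigma_1,\sigma_2,\sigma_3$ have means $y+u$, $y+u$ and $y-2u$. Their majority
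equals $(\sigma_1+\sigma_2+\sigma_3-\sigma_1\sigma_2\sigma_3)/2$, whose mean is
\[
V(x)=u^3+\tfrac12y\,(3+3u^2-y^2).
\]
The function $V$ is Lipschitz, with a positive limit at $+\infty$ and a
negative limit at $-\infty$. So $U(x)=\int_0^xV$ is bounded below and has a
Lipschitz derivative. These are the only properties of $f$ used for
\eqref{eq:descent}. Applying that inequality to $U$, with $S=1$,
\[
\E V(x_\tau)^2=\E[U'(x_\tau)s_\tau]
=O\!\left(\frac1{\eta K}+\eta\right)\longrightarrow0.
\]
The formula for $V$ also shows that
$u^3\le|V(x)|+\frac38(1+u^2)|f'(x)|$ for every $x$. Taking expectations at
$x_\tau$, the lower limit is at least $8u^3/(3+3u^2)=1/1542$.
\end{proof}
\end{document}
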